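# On the Class Radius of Generative Models in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The class radius of a generative model measures how far a Gaussian latent vector lies from the nearest vector of another class. Manoj (2018) bounded the Euclidean class radius in terms of the collision probability. We ask which property of a general norm governs this trade-off, and show that it is the Shannon capacity of the Gaussian channel with inputs in the dual unit ball $T$. At collision probability $1/K$, the largest possible median radius is, up to universal constant factors, the number $\rho$ for which $T/\rho$ has capacity $\log K$. This holds for every norm, dimension and $K$. It also holds for the mean radius, apart from an additive term that is polynomially small in $K$.

## 1 Introduction

A generator followed by a classifier divides the latent space into classes. If a typical latent vector is far from every other class, then the model cannot be very diverse. Building on Fawzi et al. (2018), Manoj (2018) turned this observation into a one-sided test for diversity.

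That argument uses Gaussian isoperimetry, so it measures distance in the Euclidean norm. The definition of the class radius makes sense in any norm, and other norms arise naturally. The $\ell_\infty$ norm perturbs every latent feature a little, and a linear generator pulls the norm on images back to the latent space. Comparing such a norm with the Euclidean one can lose a great deal.

We therefore ask: *given a norm, how large can the class radius be at a prescribed diversity?* The answer is that **the collision entropy available at radius $t$ is the capacity of a Gaussian channel whose inputs have dual norm of order $1/t$**. Constants are lost only in the radius. This matters because the radius can decay exponentially in the entropy, so losing a constant factor in the entropy would leave its order undetermined.

Section 2 introduces the terminology. Section 3 states the results and evaluates them for the $\ell_q$ norms. Section 4 discusses open problems and earlier work. Appendix A lists the published tools we use, and Appendix B contains the proofs.

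## 2 Notation and Terms

We write $\gamma$ for the standard Gaussian measure, $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The letters $c,C$ denote positive universal constants, which may change between occurrences.

**Definition 2.1 (Classes).** A generator $g$ on $\mathbb R^d$ and a classifier induce a finite Borel partition of $\mathbb R^d$ into *classes* $A_i$. Let $L(z)$ be the label of $z$, and let $p_i=\gamma(A_i)$. The *collision probability* is $\sum_i p_i^2$, and the *collision entropy* is $H_2(p)=-\log\sum_i p_i^2$.

Every finite Borel partition arises in this way, for instance with $g$ the identity.

**Definition 2.2 (Class Radius).** Fix a norm $\|x\|=\max_{u\in T}\langle u,x\rangle$, where $T$ is the dual unit ball. Set
$$r(z)=\inf\{\|z-z'\|: L(z')\ne L(z)\}.$$
For $Z\sim\gamma$, the *class radius* is $\mathbb E\,r(Z)$, and the *median class radius* is the median of $r(Z)$.

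**Example 2.1.** Take the $\ell_\infty$ norm. Recording the signs of $m$ coordinates gives $K=2^m$ classes and a radius of order $1/\log K$. Comparison with the Euclidean norm bounds the radius only by about $1/\sqrt{\log K}$. We will see that in general neither order is the optimal one.

**Definition 2.3 (Capacity).** For a random vector $U$, let $I(U)=I(U;U+G)$ be its mutual information with $U+G$, where $G$ is an independent standard Gaussian vector. The *capacity* of a compact set $T$ is
$$\operatorname{cap}(T)=\sup\{I(U):U\in T\text{ almost surely}\}.$$

**Definition 2.4 (Capacity Radius).** For real $K\ge2$, let $\rho(K)$ be the largest $t$ with $\operatorname{cap}(T/t)=\log K$.

This is well defined because $\operatorname{cap}(sT)$ grows continuously from $0$ to $\infty$.

## 3 Theory: Diversity Is Limited by a Channel Capacity

We give an upper bound valid for all models, followed by a matching construction.

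**Notation and Problem Setting.** The dimension and the norm are arbitrary, and $R=\max_{u\in T}|u|$.

**Assumptions.** As in Manoj (2018), the generator is deterministic and the classes cover the latent space. The classes need not be balanced, connected or smooth.

**Theorem 3.1.** *Let $K\ge2$. If the collision probability is at most $1/K$, then*
$$\mathbb P[r(Z)\ge C\rho(K)]<\tfrac14
\qquad\text{and}\qquad
\mathbb E\,r(Z)\le C\big(\rho(K)+RK^{-c}\big).$$

*Proof.* This is Theorem B.1 in the appendix. □

**Theorem 3.2.** *For every integer $K\ge2$ there is a partition into $K$ classes, each of probability $1/K$, such that*
$$\mathbb P[r(Z)\ge c\rho(K)]\ge\tfrac34 .$$

*Proof.* This is Theorem B.2 in the appendix. □

Thus the optimal median class radius always has order $\rho(K)$. So does the optimal class radius, whenever $RK^{-c}=O(\rho(K))$.

Some additive term is necessary for the mean. If $d=1$ and $T=[-1,1]$, then $\rho(K)\asymp1/K$. Yet a half-line of probability $(2K)^{-1/2}$, completed by very small classes, gives a class radius of order at least $1/\sqrt{K\log K}$.

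**Corollary 3.3.** *Fix $q\in[1,\infty]$ and put $H=\log K$. At collision probability at most $1/K$, the optimal median class radius in the $\ell_q$ norm has the following order.*

| Range | Optimal radius |
|---|---|
| $H\le d$ and $q\le2$ | $d^{1/q-1/2}\,H^{-1/2}$ |
| $H\le d$ and $q\ge2$ | $H^{-1/2}\min\{1,\ \log(1+d/H)/H\}^{1/2-1/q}$ |
| $H\ge d$ | $d^{1/q-1}K^{-1/d}$ |

*The optimal class radius has the same order once $d$ exceeds a universal constant.*

*Proof.* The computation is at the end of Section B.2. □

In Example 2.1 the optimal order is therefore $\sqrt{\log(1+d/H)}/H$ for $\log d\le H\le d$.

### 3.1 The Best Test for Model Diversity

Suppose that a model has median class radius at least $t$. Theorem 3.1 gives the one-sided test
$$H_2(p)\le\max\{\log2,\ \operatorname{cap}(CT/t)\}.$$
By Theorem 3.2, any number $K$ of equiprobable classes with $\log K\le\operatorname{cap}(cT/t)$ is compatible with this observation. So a test based only on a lower bound for the median radius can improve on ours only in the constant.

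### 3.2 Consequences for Adversarial Robustness

Suppose that $\|g(z)-g(z')\|_{\rm image}\le\|z-z'\|$. The in-distribution robustness of Fawzi et al. (2018) at $g(z)$ is then at most $r(z)$, so Theorem 3.1 bounds it. For smooth $g$, it suffices that $T$ contain every vector $Dg(z)^\top u$ with $u$ in the dual ball of the image norm.

A bound on the Lipschitz constant of $g$ corresponds to taking a Euclidean ball for $T$. The capacity also accounts for how many directions the generator is sensitive to. For an injective linear generator with the pulled-back norm, the two notions of robustness coincide. Our theorems then determine the best median in-distribution robustness at each diversity, for every image norm.

## 4 Conclusion

Up to a constant factor in the radius, the trade-off between median class radius and collision entropy in any norm is the capacity curve of the dual ball.

**Future Work.** We have not optimized the constants or the exponent in the additive term. Our optimal classes may be nonconvex, and we do not know whether convex classes suffice in every norm.

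**Related Work.** The closest results are those of Fawzi et al. (2018) and Manoj (2018), which apply Euclidean isoperimetry to each class separately. Schechtman (2011) found the order of the least Euclidean perimeter of a Gaussian partition into $K\le d$ equal parts. Milman and Neeman (2022) found the minimizers for $K\le d+1$, and Issenhuth et al. (2023) applied them to generative models. We know of no published characterization for general norms.

Our upper bound rests on Lemma B.5, which bounds an entropy using the set in which a score lies. Efroimovich's inequality and its extensions (Aras et al., 2019) use the Fisher information instead. Eldan (2018) and Austin (2019) measure sets of gradients by their Gaussian width and covering numbers.

Several ideas in the proofs come from elsewhere.

- The comparison of capacity with covering numbers is classical (Haussler and Opper, 1997; Yang and Barron, 1999).
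- Lemma B.2 is an entropic analogue of Ruzsa's covering argument.
- The correlated copies in Lemma B.3 follow the passage from chaos to multiple valleys in Chatterjee (2014).
- Lemma B.4 is in the spirit of regular $M$-ellipsoids (Pisier, 1989).
- Lemma B.6 combines the exponential mechanism (McSherry and Talwar, 2007) with clustering by random shifts (Miller et al., 2013).

## A Gaussian Channels and Convex Bodies: A Short Tour

We write $h$ for differential entropy, $\operatorname{Ent}$ for discrete entropy and $P_E$ for orthogonal projection. The relative entropy of the law of $X$ with respect to $\gamma$ is $D(X)$. Its average over the conditional laws given $Y$ is $D(X\mid Y)=D(X)+I(X;Y)$.

**Gaussian channels.** Let $\mathbb E|U|^2<\infty$. The *error matrix* $\Gamma=\mathbb E\operatorname{Cov}(U\mid U+G)$ satisfies $0\preceq\Gamma\preceq\mathrm{Id}$. The Jacobian of $\hat U(y)=\mathbb E[U\mid U+G=y]$ is the conditional covariance. The information $I(SU)$ is a nondecreasing concave function of $S^\top S$, with gradient $\Gamma/2$ at the identity (Guo et al., 2005; Reeves et al., 2018). Hence
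$$I(SU)\le I(U)+\tfrac12\operatorname{tr}\big[\Gamma(S^\top S-\mathrm{Id})\big],\tag{A.1}$$
$$\operatorname{tr}\Gamma\le2I(U),\qquad \operatorname{cap}(sT)\le s^2\operatorname{cap}(T)\quad(s\ge1).\tag{A.2}$$
In particular, $\operatorname{cap}(ST)$ is nondecreasing in $S^\top S$ and continuous at invertible $S$. We also use the elementary bounds
$$I(U)\le\tfrac12\mathbb E|U-u|^2,\qquad I(U)\le\operatorname{Ent}(J)+I(U;U+G\mid J),$$
$$\log\operatorname{vol}(T)-\tfrac d2\log(2\pi e)\le\operatorname{cap}(T)\le\operatorname{cap}(P_ET)+\operatorname{cap}(P_{E^\perp}T).\tag{A.3}$$
Here $u$ is any fixed vector, and $J$ is discrete with $(U,J)$ independent of $G$.

**Gaussian inequalities** (Bakry et al., 2014). The variational inequality $\mathbb E\phi(X)\le D(X)+\log\int e^\phi d\gamma$ gives, in dimension $k$,
$$|\mathbb EX|^2\le2D(X),\qquad \mathbb E|X|^2\le2k+4D(X).\tag{A.4}$$
If $X$ has density $f$ with respect to $\gamma$, put $\mathcal J(X)=\mathbb E|\nabla\log f(X)|^2$. The log-Sobolev inequality says that $D(X)\le\mathcal J(X)/2$. For $X_\tau=\sqrt{1-\tau}X+\sqrt\tau G$, entropy contraction and de Bruijn's identity read
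$$D(X_\tau)\le(1-\tau)D(X),\qquad D(X)=\frac12\int_0^1\frac{\mathcal J(X_\tau)}{1-\tau}\,d\tau.\tag{A.5}$$

**Volumes.** Let $Q\subset\mathbb R^k$ be a symmetric convex body, with gauge $\|\cdot\|_Q$ and polar $Q^\circ$. The inequalities of Bourgain and Milman (1987) and of Santaló state that
$$(c/k)^k\le\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\le(C/k)^k.\tag{A.6}$$
The anisotropic Sobolev inequality (Gromov, 1986) is $\int\|\nabla f\|_Q\ge k\operatorname{vol}(Q^\circ)^{1/k}\|f\|_{k/(k-1)}$. For a probability density $f\in W^{1,1}$, Jensen's inequality gives $\|f\|_{k/(k-1)}\ge e^{-h(f)/k}$. Therefore
$$-h(f)\le\log\operatorname{vol}(Q)+k\log\int\|\nabla f\|_Q+Ck.\tag{A.7}$$

**Packings.** Let $T$ be bounded and convex. For a suitable universal $c_0>0$, let $M(\varepsilon)$ be the largest size of a $c_0\varepsilon$-separated subset of $T\cap(\theta+\varepsilon B)$, over $\theta\in T$. Neykov (2023, Theorem 2.11 of the arXiv version) proves that the minimax squared error for estimating $u\in T$ from $u+G$ is at most
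$$C\sup\{\varepsilon^2:\varepsilon^2\le\log M(\varepsilon)\}.\tag{A.8}$$
Sudakov's inequality says that an $\varepsilon$-separated set $\mathcal V$ satisfies $\mathbb E\max_{v\in\mathcal V}\langle v,G\rangle\ge c\varepsilon\sqrt{\log|\mathcal V|}$ (Pisier, 1989).

## B Proofs

Throughout, $T\neq\{0\}$ is compact, convex and symmetric, and
$$\Delta(T)=\operatorname{cap}(3T)-\operatorname{cap}(T).$$
We prove both bounds with additive errors of order $\Delta(T)+1$ in the entropy. Lemma B.2 converts such errors into constant factors in the radius. Lemma B.4 supplies a subspace of dimension $O(\Delta(T)+1)$, in which volume estimates are accurate enough.

### B.1 Lemmas

Let $N(T,\varepsilon)$ be the least number of Euclidean balls of radius $\varepsilon$ that cover $T$.

**Lemma B.1.** *For every $\varepsilon>0$,*
$$\min\{\log N(T,\varepsilon),\varepsilon^2/8\}-\log2\le\operatorname{cap}(T)\le\log N(T,\varepsilon)+\varepsilon^2/2.$$
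*If $T\subset\mathbb R^k$, then $|\operatorname{cap}(T)-\log\operatorname{vol}(T+\sqrt kB)|\le Ck$.*

*Proof.* These estimates are standard, and Section B.3 recalls the arguments. □

**Lemma B.2.** *Let $S$ be a linear contraction, let $a,b>0$, and let $W$ be a random vector in $bT$. Then*
$$I(W)-I(SW)\le\operatorname{cap}((a+b)T)-\operatorname{cap}(aST).\tag{B.1}$$
*Consequently:*

1. $\operatorname{cap}(2ST)-\operatorname{cap}(ST)\le\Delta(T)$.
2. $\operatorname{cap}(4bT)-\operatorname{cap}(bT)\ge\Delta(T)$ *for $b\ge1$.*
3. *For each $M$ there is $M'\ge1$, depending only on $M$, such that $R\ge1$ implies*
$$\operatorname{cap}(T)+M(\Delta(T)+1)\le\operatorname{cap}(M'T).$$

*Proof.* Let $U\in aT$ be independent of $W$. Data processing gives
$$\begin{aligned}I(U+W)-I(W)&=I(U;U+W+G)\ge I(U;SU+SW+G)\\&=I(SU+SW)-I(SW)\ge I(SU)-I(SW).\end{aligned}$$
Since $U+W\in(a+b)T$, optimizing over $U$ proves (B.1). Optimizing over $W$ then gives
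$$\operatorname{cap}(aST)-\operatorname{cap}(bST)\le\operatorname{cap}((a+b)T)-\operatorname{cap}(bT).$$
Part 1 is the case $a=2$, $b=1$. Part 2 is the case $a=3b$, $S=\mathrm{Id}/b$.

For part 3, take $b=1$ and $S=\mathrm{Id}/R$. The set $aT/R$ contains a segment of length $2a$, while $T/R\subset B$. Thus
$$\operatorname{cap}((a+1)T)\ge\operatorname{cap}(T)+\log a-2.$$
Apply this with $4^jT$ in place of $T$. By part 2, $\operatorname{cap}(4^jT)\ge\operatorname{cap}(T)+j\Delta(T)$, so it suffices to take $j\ge M$ and $a=e^{M+2}$. □

The next lemma shows that capacity grows quickly when the estimation error is spread over many directions.

**Lemma B.3.** *Let $U\in T$ have error matrix $\Gamma$, and put $m=\operatorname{tr}\Gamma$. If $n$ is a positive integer and $\operatorname{tr}\Gamma^2\le m/\sqrt n$, then $\operatorname{cap}(2nT)\ge\sqrt n\,m/21$.*

*Proof.* Draw a fresh sample $U'$ from the posterior law of $U$ given $U+G$, and put $w=U'-U\in2T$. Then $\mathbb Ew=0$ and $\mathbb E|w|^2=2m$. Gaussian integration by parts gives $\mathbb E[wG^\top]=\mathbb E[\hat U(U+G)G^\top]=\Gamma$.

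Given $(U,U')=(u,u')$, the density of $G$ with respect to $\gamma$ has logarithmic gradient $u'-\hat U(u+\cdot)$. By the log-Sobolev inequality,
$$I(w;G)\le D(G\mid U,U')\le\tfrac12\mathbb E|U'-\hat U(U+G)|^2=m/2.$$

Set $\theta=n^{-1/4}$ and $G_i=\theta G_0+\sqrt{1-\theta^2}G_i'$, where $G_0,G_1',\dots,G_n'$ are independent standard Gaussian vectors. Independently for each $i$, draw $w_i$ from the law of $w$ given $G=G_i$. Let $V=\sum_iw_i\in2nT$. The $w_i$ are independent given $G_0$, so
$$\mathbb E\langle V,G_0\rangle=n\theta m,\qquad I(V;G_0)\le\sum_iI(w_i;G_0)\le nm/2.$$

Passing from $\mathbb E[w\mid G]$ to $\mathbb E[w_i\mid G_0]$ multiplies the Hermite component of degree $j$ by $\theta^j$. The constant component vanishes, and the linear one is $\Gamma G$. Hence
$$\mathbb E\big|\mathbb E[w_i\mid G_0]\big|^2\le\theta^2\operatorname{tr}\Gamma^2+2\theta^4m\le3m/n,$$
which gives $\mathbb E|V|^2\le2nm+3nm=5nm$.

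Let $Y=V+G''$ with fresh standard Gaussian noise, and let $\hat V=\mathbb E[V\mid Y]$. By (A.4) and data processing,
$$\mathbb E\big|\mathbb E[G_0\mid Y]\big|^2\le2I(V),\qquad \mathbb E\big|\mathbb E[G_0\mid V,Y]\big|^2\le nm.$$
Also $\mathbb E|V-\hat V|^2\le2I(V)$ by (A.2). Cauchy–Schwarz now yields
$$n\theta m=\mathbb E\langle\hat V,G_0\rangle+\mathbb E\langle V-\hat V,G_0\rangle\le(\sqrt5+1)\sqrt{2nm\,I(V)}.$$
Since $2(\sqrt5+1)^2<21$, the claim follows. □

**Lemma B.4.** *There is a subspace $E$ of dimension $k$, with $1\le k\le C(\Delta(T)+1)$, such that*
$$\operatorname{cap}(uP_{E^\perp}T)\le u^{1/4}k\qquad(0<u\le1).$$

*Proof.* Put $n=2^{32}$. Choose an invertible contraction $S$ minimizing
$$\operatorname{cap}(ST)-\tfrac1n\log|\det S|.$$
The minimum exists by continuity, because the second term diverges at singular matrices. We may take $S$ symmetric and positive definite. Let $T'=ST$ and $F(s)=\operatorname{cap}(sT')$. Since $F(s)=O(s^2)$, the function $s^{-1/4}F(s)$ attains its maximum over $(0,1]$ at some $s$. In particular, $F(s/2)\le2^{-1/4}F(s)$.

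We claim that $s>1/n$. Suppose otherwise. Choose $U\in(s/2)T'$ with $I(2U)$ sufficiently close to $F(s)$. Let $\Gamma$ be its error matrix and $m=\operatorname{tr}\Gamma$. By (A.1), $I(2U)\le F(s/2)+3m/2$, so $m\ge F(s)/10$.

Let $S_1=(\mathrm{Id}+\Gamma)^{-1/2}$. As $\log\det S_1\ge-m/2$, the minimality of $S$ gives $\operatorname{cap}(S_1T')\ge F(1)-m/(2n)$. By (A.1), (B.1) and (A.2),
$$\tfrac14\operatorname{tr}\Gamma^2\le I(U)-I(S_1U)\le F(1+s)-F(1)+\frac m{2n}\le3sF(1)+\frac m{2n}.$$
The choice of $s$ gives $F(1)\le s^{-1/4}F(s)\le10s^{-1/4}m$. Therefore
$$\operatorname{tr}\Gamma^2\le(120s^{3/4}+2/n)m\le m/\sqrt n.$$
Lemma B.3 now gives $F(ns)\ge\sqrt nF(s)/210>n^{1/4}F(s)$. Since $ns\le1$, this contradicts the choice of $s$ and proves the claim.

Lemma B.2(1), applied to the contraction $sS/2$, gives $(1-2^{-1/4})F(s)\le\Delta(T)$. Together with the claim, this shows that
$$F(u)\le(u/s)^{1/4}F(s)\le Cu^{1/4}\Delta(T)\qquad(0<u\le1).$$

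Let $E$ be spanned by the eigenvectors of $S$ with eigenvalue at most $1/2$. Then $P_{E^\perp}\preceq4S^2$, so $\operatorname{cap}(uP_{E^\perp}T)\le4F(u)$. The contraction $S_2=S(\mathrm{Id}+P_E)$ satisfies $S_2^2\preceq4S^2$. Comparing it with the minimizer gives
$$\tfrac{\log2}n\dim E\le\operatorname{cap}(2ST)-\operatorname{cap}(ST)\le\Delta(T).$$
Finally, enlarge $E$ to dimension $\min\{d,\lceil C(\Delta(T)+1)\rceil\}$ for a large enough $C$. □

**Lemma B.5.** *Assume $R\ge1$. Let $(Z,L)$ be a random pair in which $L$ takes finitely many values. Suppose that, given $L=l$, the vector $Z$ has a bounded Lipschitz density $f_l$ with respect to $\gamma$. If $\nabla\log f_L(Z)\in\lambda T$ for a random $\lambda\ge0$ with $\mathbb E\lambda^2\le1$, then*
$$D(Z\mid L)\le\operatorname{cap}(CT)+C\,D(Z).$$

*Proof.* Write $\sigma=\nabla\log f_L(Z)$ and $D=D(Z)$. Take $E$ and $k$ from Lemma B.4, and split $Z=(X,Y)\in E\times E^\perp$. The chain rule gives
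$$D(Z\mid L)=D(X\mid Y,L)+D(Y\mid L).$$
Below we use that $\nabla f_l=0$ almost everywhere on $\{f_l=0\}$.

*The first term.* Put $Q=P_ET+\sqrt k(B\cap E)$. The conditional Lebesgue density of $X$ given $(Y,L)$ has logarithmic gradient $P_E\sigma-X$. By (A.4),
$$\mathbb E\|P_E\sigma-X\|_Q\le\mathbb E\lambda+\mathbb E|X|/\sqrt k\le1+\sqrt{2+4D/k}.$$
Thus (A.7) and Jensen's inequality give $-h(X\mid Y,L)\le\log\operatorname{vol}(Q)+C(k+D)$. Add $\frac k2\log2\pi+\frac12\mathbb E|X|^2$, and use Lemma B.1, to obtain
$$D(X\mid Y,L)\le\operatorname{cap}(T)+C(k+D).$$

*The second term.* For $0<\tau<1$ and an independent standard Gaussian $G$ in $E^\perp$, set
$$Y_\tau=\sqrt{1-\tau}\,Y+\sqrt\tau\,G,\qquad Y'_\tau=\sqrt\tau\,Y-\sqrt{1-\tau}\,G.$$
Given $L=l$, the triple $(X,Y_\tau,Y'_\tau)$ has density $f_l(x,\sqrt{1-\tau}\,y+\sqrt\tau\,y')$ with respect to Gaussian measure. Integration by parts in $y'$ shows that
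$$w_\tau:=\mathbb E[Y'_\tau\mid Y_\tau,L]=\sqrt\tau\,\mathbb E[P_{E^\perp}\sigma\mid Y_\tau,L].$$
Differentiating in $y$ shows that the density of $Y_\tau$ given $L$, relative to $\gamma$, has logarithmic gradient $\sqrt{(1-\tau)/\tau}\,w_\tau$. So (A.5) gives
$$D(Y\mid L)=\frac12\int_0^1\mathbb E|w_\tau|^2\,\frac{d\tau}\tau,\qquad D(Y'_\tau)\le\tau D.\tag{B.2}$$

With fresh noise $G'$, let $\hat w=\mathbb E[w_\tau\mid w_\tau+G']=\mathbb E[Y'_\tau\mid w_\tau+G']$. By (A.4) and data processing, $\mathbb E|\hat w|^2\le2I(w_\tau)+2\tau D$. Adding the estimation error, which (A.2) bounds, we get
$$\mathbb E|w_\tau|^2\le4I(w_\tau)+2\tau D.$$

To bound $I(w_\tau)$, let $J=\lfloor\tau^{1/4}\mathbb E[\lambda\mid Y_\tau,L]\rfloor$. By convexity, $w_\tau\in(J+1)\tau^{1/4}P_{E^\perp}T$. Moreover $\mathbb EJ\le\mathbb EJ^2\le\sqrt\tau$. The geometric law maximizes entropy at a given mean, so $\operatorname{Ent}(J)\le C\tau^{1/4}$. By (A.2) and Lemma B.4,
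$$I(w_\tau)\le\operatorname{Ent}(J)+\mathbb E(J+1)^2\operatorname{cap}(\tau^{1/4}P_{E^\perp}T)\le C\tau^{1/16}k.$$
Substitution in (B.2) gives $D(Y\mid L)\le Ck+D$.

Altogether, $D(Z\mid L)\le\operatorname{cap}(T)+C(\Delta(T)+1)+CD$. Lemma B.2(3) completes the proof. □

The remaining lemmas construct partitions. In them, $T$ is the dual ball of $\|\cdot\|$ and $Z\sim\gamma$.

**Lemma B.6.** *Let $\phi_\omega$ be finitely many functions that are $\ell$-Lipschitz for $\|\cdot\|$. Let $O_\omega$ be Borel sets with $\gamma(O_\omega)\le\beta$. Given $Z$, draw $\omega$ with probability proportional to $e^{\phi_\omega(Z)}$. If $\mathbb P[Z\in O_\omega]\ge0.95$, then some partition satisfies*
$$\mathbb P\big[r(Z)\ge0.01/\ell,\ \ p_{L(Z)}\le2\beta\big]\ge0.8.$$

*Proof.* Take independent standard Gumbel variables $\xi_\omega$. Let $L(z)$ maximize $\phi_\omega(z)+\xi_\omega$, with ties broken in a fixed order. For fixed $z$, the label has the prescribed law $\pi_\omega\propto e^{\phi_\omega(z)}$. The winning margin exceeds $x\ge0$ with probability
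$$\sum_\omega\frac{e^{-x}\pi_\omega}{e^{-x}\pi_\omega+1-\pi_\omega}\ge e^{-x}.$$

Call $z$ good if $z\in O_{L(z)}$ and the margin exceeds $0.02$. Good points have $r\ge0.01/\ell$. By averaging, we can fix $\xi$ so that the bad set has measure at most $0.07$. In a class of measure above $2\beta$, the good points have no more measure than the bad ones. The good points in the other classes therefore have measure at least $0.86$. □

**Lemma B.7.** *For every $b\ge1$ there is a partition for which, with probability at least $0.8$,*
$$r(Z)\ge c/b\qquad\text{and}\qquad-\log p_{L(Z)}\ge\operatorname{cap}(T)-C(\Delta(T)+1)+c\,\Delta(bT).$$

*Proof.* Take $E$ and $k$ from Lemma B.4, and write $z=(x,y)\in E\times E^\perp$. The label will have two parts, one locating $x$ and one constraining $y$.

*Step 1: a seminorm that depends little on $y$.* Since $\operatorname{cap}(P_{E^\perp}T)\le k$, Lemma B.1 gives $N(P_{E^\perp}T,4\sqrt k)\le e^{2k}$. Hence $T$ is covered by at most $e^{2k}$ translates of
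$$T_0=\{u\in2T:|P_{E^\perp}u|\le8\sqrt k\}.$$
Set $Q=P_ET_0+\sqrt k(B\cap E)$. By this covering, Lemma B.1 and (A.3),
$$\log\operatorname{vol}(Q)\ge\operatorname{cap}(P_ET)-Ck\ge\operatorname{cap}(T)-Ck.$$

Choose at most $5^k$ points $u_i\in T_0$ whose projections form a $\frac12$-net of $P_ET_0$ in its own gauge. Put $\|z\|_0=\max_i|\langle u_i,z\rangle|$. Then $\|z\|_0\le2\|z\|$. The usual bound on Gaussian maxima gives $\mathbb E\|P_{E^\perp}Z\|_0\le Ck$.

On $E$, define the norm $\nu(x)=\|x\|_0+\sqrt k|x|$. By the net property, the support function of $Q$ is at most $2\nu$. Thus (A.6) gives
$$\operatorname{vol}\{x\in E:\nu(x)\le ak\}\le(2ak)^k\operatorname{vol}(Q^\circ)\le(Ca)^ke^{-\operatorname{cap}(T)}.\tag{B.3}$$

*Step 2: locating $x$.* Let $\Lambda$ be a maximal subset of $E\cap10\sqrt kB$ whose points are at $\nu$-distance more than $k$ from one another. Draw $l\in\Lambda$ with weight $e^{-\|z-l\|_0}$.

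With probability at least $0.98$, we have $|x|\le10\sqrt k$ and $\|y\|_0\le Ck$. On this event,
$$\big|\|z-l\|_0-\nu(x-l)\big|\le Ck\qquad\text{for all }l\in\Lambda,$$
and some $l$ has $\nu(x-l)\le k$. A volume comparison shows that at most $(2j+1)^k$ points have $\nu(x-l)\le jk$. For a large universal integer $a$, the conditional probability of drawing $l$ with $\nu(x-l)>ak$ is therefore at most
$$\sum_{j\ge a}\big(e^C(2j+3)e^{-j}\big)^k\le0.01.$$

By (B.3), the set $O_l=\{x\in E:\nu(x-l)\le ak\}$ has Gaussian measure at most $e^{Ck-\operatorname{cap}(T)}$. Let $C_*$ be a large universal constant. If $\Delta(bT)\le C_*k$, Lemma B.6 applied to the sets $O_l\times E^\perp$ finishes the proof.

*Step 3: constraining $y$.* Assume that $\Delta(bT)>C_*k$. By (A.1) with $S=3\,\mathrm{Id}$,
$$\Delta(bT)\le4\sup_{U\in bT}\operatorname{tr}\Gamma.$$
Each such trace is a Bayes risk, so it is at most the minimax risk on $bT$. Apply (A.8) and translate the packing it provides. We obtain $\varepsilon$ with $\varepsilon^2\ge c\Delta(bT)$, and a $c_0\varepsilon$-separated set
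$$\mathcal V\subset2bT\cap\varepsilon B,\qquad\varepsilon^2\le\log|\mathcal V|\le2\varepsilon^2.$$
By choosing $C_*$ large, we can make $\varepsilon^2/k$ exceed any given constant.

Sudakov's inequality gives $\mathbb E\max_{v\in\mathcal V}\langle v,Z\rangle\ge4c_1\varepsilon^2$ for a universal $c_1>0$. This maximum has variance at most $\varepsilon^2$, so it exceeds $3c_1\varepsilon^2$ with probability at least $0.99$.

Draw $v\in\mathcal V$ with weight $e^{3\langle v,z\rangle/c_1}$. On the event just described, the probability that $\langle v,z\rangle<2c_1\varepsilon^2$ is at most $|\mathcal V|e^{-3\varepsilon^2}\le0.01$. If this does not happen and $|x|\le10\sqrt k$, then
$$\langle v,y\rangle\ge2c_1\varepsilon^2-10\varepsilon\sqrt k\ge c_1\varepsilon^2.$$
The set $O_v=\{y\in E^\perp:\langle v,y\rangle\ge c_1\varepsilon^2\}$ has Gaussian measure at most $e^{-c_1^2\varepsilon^2/2}$.

Now apply Lemma B.6 with
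$$\phi_{l,v}(z)=-\|z-l\|_0+3\langle v,z\rangle/c_1,\qquad O_{l,v}=O_l\times O_v.$$
These functions are $Cb$-Lipschitz, and the failure probabilities above sum to $0.05$. Finally,
$$\gamma(O_{l,v})\le\exp\big(Ck-\operatorname{cap}(T)-c\Delta(bT)\big).\qquad\square$$

### B.2 Theorems

**Theorem B.1** (Restatement of Theorem 3.1). *If $K\ge2$ and $\sum_ip_i^2\le1/K$, then $\mathbb P[r\ge C\rho(K)]<1/4$ and $\mathbb Er\le C(\rho(K)+RK^{-c})$.*

*Proof.* Scale the norm so that $R=1$. Write $H=\log K$, $\rho=\rho(K)$ and $F(s)=\operatorname{cap}(sT)$. Since $F(s)\le s^2/2$, we have $\rho<1$.

The function $r_i=r\mathbf 1_{A_i}$ is the distance to the complement of $A_i$. It is therefore Lipschitz, and almost everywhere its gradient lies in $T$ and vanishes outside $A_i$. Cauchy–Schwarz and the Gaussian Poincaré inequality give $(1-p_i)\mathbb Er_i^2\le\operatorname{Var}r_i\le p_i$. As $p_i\le2^{-1/2}$,
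$$\mathbb Er^2\le4.\tag{B.4}$$

*A tail inequality.* Fix $a>0$ with $m=\gamma\{r\ge a\}>0$. Let $\psi=\min\{r,a\}$, let $\tilde Z$ have law proportional to $\psi^2\gamma$, and let $L=L(\tilde Z)$. Since $\int\psi^2d\gamma\ge a^2m$, we have $D(\tilde Z)\le\log(1/m)$.

Given $L=i$, the vector $\tilde Z$ lies in $A_i$, so its relative entropy is at least $\log(1/p_i)$. The variational inequality with $\phi(z)=\log p_{L(z)}$ then gives
$$D(\tilde Z\mid L)\ge\mathbb E\log(1/p_L)\ge H-D(\tilde Z).$$
The conditional densities are bounded and Lipschitz, with logarithmic gradients in $(2/\psi)T$. Moreover $\mathbb E[4/\psi(\tilde Z)^2]\le4/(a^2m)$. Lemma B.5, applied to $\max\{1,2/(a\sqrt m)\}\,T$, yields a universal $C_1\ge1$ with
$$H\le F\Big(C_1\max\Big\{1,\frac1{a\sqrt m}\Big\}\Big)+C_1\log\frac1m.\tag{B.5}$$

*The median.* If $m\ge1/4$, then (B.5) and Lemma B.2(3) give $H<F(C_2\max\{1,1/a\})$. Hence $a<C_2\rho$ or $\rho>1/C_2$. In the second case, (B.4) gives $a\le4<4C_2\rho$. This proves the first assertion.

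*The mean.* By (B.4), we may assume that $H$ exceeds a large constant. Put
$$c=\frac1{48C_1},\qquad t=\max\{\rho,K^{-c}\},\qquad s=1/t.$$
Then $F(s)\le H$ and $0\le\log s\le cH$. We claim that
$$F(4^{-j}s)\le\max\{H-6C_1j,\ H/2\}\qquad(j=1,2,\dots).\tag{B.6}$$

Let $\delta_i=F(4^{-i}s)-F(4^{-i-1}s)$ for $i\ge0$. For $i'>i$ and $u=4^{-i'-1}s$, Lemma B.2(2) gives
$$\delta_{i'}\le\Delta(uT)+\Delta(3uT)\le2\delta_i.$$
If $\delta_i\ge6C_1$ for all $i<j$, then (B.6) follows by summation. Otherwise $\delta_i\le12C_1$ for all $i\ge j$. Summing until the argument of $F$ is at most $1$ then gives
$$F(4^{-j}s)\le\tfrac12+12C_1(cH+1)\le H/2.$$
This proves (B.6).

Suppose that $m>K^{-1/(2C_1)}$, and take $j=\lceil\frac16\log(1/m)\rceil+1$. Then $H-C_1\log(1/m)$ exceeds the right side of (B.6). It also exceeds $F(C_1)$, because $H$ is large. So (B.5) forces $C_1/(a\sqrt m)>4^{-j}s$, which implies $a\le16C_1t\,m^{-3/4}$.

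Combining this with (B.4), for every $a>0$ we have
$$\gamma\{r\ge a\}\le\min\{1,(16C_1t/a)^{4/3}\}+\min\{K^{-1/(2C_1)},4/a^2\}.$$
Integration over $a$ gives $\mathbb Er\le64C_1t+4K^{-1/(4C_1)}\le Ct$. □

**Theorem B.2** (Restatement of Theorem 3.2). *For every integer $K\ge2$, some partition into $K$ equiprobable classes has $\mathbb P[r\ge c\rho(K)]\ge3/4$.*

*Proof.* Scale the norm so that $\rho(K)=1$. Then $\operatorname{cap}(T)=\log K$, which forces $R\ge1$. Fix the constants $c,C$ of Lemma B.7. For a large universal $M$, Lemma B.2(3) provides a universal $b\ge1$ with
$$\operatorname{cap}(bT)\ge\log K+M(\Delta(T)+1).$$

If $c\Delta(bT)\ge(C+3)(\Delta(T)+1)$, apply Lemma B.7 to $T$ with parameter $b$. Otherwise, for $M=C(C+3)/c+C+3$, we have
$$\operatorname{cap}(bT)-C(\Delta(bT)+1)\ge\log K+3.$$
In this case, apply the lemma to the norm $b\|\cdot\|$ with parameter $1$.

Either way, we get a partition in which, with probability at least $0.8$, the radius is at least $c/b$ and the class has measure at most $e^{-3}/K<1/(20K)$.

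List its classes in any order, and use them to fill $K$ new classes of measure $1/K$, splitting an old class whenever a new one becomes full. At most $K-1$ classes are split. Those of measure below $1/(20K)$ have total measure below $0.05$. The radius does not decrease at any point of an unsplit class, so $\mathbb P[r\ge c/b]\ge0.75$. □

*Proof of Corollary 3.3.* Let $\mathsf e(x)=\inf\{\varepsilon:\log N(T,\varepsilon)\le x\}$. Lemma B.1 gives
$$\frac{\mathsf e(H+1)}{\sqrt{8(H+1)}}\le\rho(K)\le\frac{\mathsf e(H/2)}{\sqrt H}.$$
For $H\ge d$, we instead use (A.3) and Lemma B.1 to get
$$\frac{\operatorname{vol}(T)^{1/d}K^{-1/d}}{\sqrt{2\pi e}}\le\rho(K)\le\frac{\mathsf e(H-d/2)}{\sqrt d}.$$

The dual ball of $\ell_q^d$ has $\operatorname{vol}(T)^{1/d}\asymp d^{1/q-1}$. By Schütt (1984),
$$\mathsf e(x)\asymp\begin{cases}\min\{1,\log(1+d/x)/x\}^{1/2-1/q},&q\ge2\text{ and }x\le d,\\ d^{1/q-1/2}e^{-x/d},&\text{otherwise.}\end{cases}$$
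Substitution gives the table.

Finally, $R=\max\{1,d^{1/q-1/2}\}$, so every row is at least of order $RK^{-1/d}/H$. This dominates $RK^{-c}$, up to a constant, when $d\ge2/c$. □

### B.3 Proofs of Known Estimates

*Proof of Lemma B.1.* For the upper bound on capacity, let $J$ be the index of a covering ball that contains $U$. Then $I(U)\le\operatorname{Ent}(J)+\varepsilon^2/2$.

For the lower bound, let $U,U'$ be independent and uniform on a maximal $\varepsilon$-separated subset of $T$. This subset has at least $N(T,\varepsilon)$ points. With $\varphi$ the standard Gaussian density, Jensen's inequality and Cauchy–Schwarz give
$$I(U)\ge-\log\int\Big(\mathbb E\sqrt{\varphi(y-U)}\Big)^2dy=-\log\mathbb Ee^{-|U-U'|^2/8}.$$
The last expectation is at most $1/N(T,\varepsilon)+e^{-\varepsilon^2/8}$.

Now let $T\subset\mathbb R^k$. The ball $\frac12\sqrt kB$ contains a unit cube, so a packing argument gives $N(T,\sqrt k)\le\operatorname{vol}(T+\sqrt kB)$. This proves one direction of the volume estimate.

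For the other, let $X$ be uniform on $T+\sqrt kB$, and let $U$ be its nearest point in $T$. Since $\mathbb E|X-U-G|^2\le2k$,
$$\log\operatorname{vol}(T+\sqrt kB)=I(X;U+G)+h(X\mid U+G)\le I(U)+\tfrac k2\log(4\pi e).\qquad\square$$
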